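# Joint-Path Attribution and the Exact Trade-off between Rounds and Approximation in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection, summarization and experimental design often reduce to maximizing a monotone submodular function whose values are obtained in batches. Balkanski and Singer showed that $r$ batches cannot give an approximation ratio better than $\tilde O(n^{-1/(2r+2)})$ on $n$ elements. Algorithms nearly matching this bound are known for one round and for logarithmically many rounds, but, to our knowledge, for no fixed $r\ge2$.

This paper determines the whole trade-off. For selecting $k\ge n^{1/3}$ elements with polynomially many queries, the optimal $r$-round ratio is
$$\Theta\Big(\min\big\{1,\ \sqrt r\,(k/n)^{1/(2r+1)}\big\}\Big),$$
with absolute constants, for every $r\ge1$. The algorithm works for every matroid. Its worst-case ratio, $\Omega(\min\{1,\sqrt r\,n^{-1/(2r+2)}\})$, is optimal up to a factor $O((\log n)^{1/(2r+2)})$. Consequently, constant ratios first become attainable at $(1+o(1))\ln n/\ln\ln n$ rounds.

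The main tool is a joint path resembling that of the attribution method GRALIS. For submodular functions its conservation error has a fixed sign. Its attributions can therefore both certify value and steer the next batch of queries.

## 1 Introduction

Evaluating a subset may require training a model or running an experiment. Many evaluations can run at once, but often only two or three successive batches are affordable. The greedy algorithm needs $k$ batches, and its parallel variants need logarithmically many. The basic question of the adaptive model [BS18] is what each additional batch buys.

The answer given here shares an ingredient with feature attribution. GRALIS [Fan26] integrates the gradient of a target feature while the target and a random coalition advance together under one parameter $\alpha$. It then accounts exactly for the value that these attributions fail to conserve. That paper does not consider optimization.

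We likewise integrate gradients along a path, for a continuous extension of a submodular objective. One round of queries reveals every element's attribution along the entire path. The algorithm keeps the valuable parts of the path and samples next in proportion to the attribution they earned.

The rate has a simple explanation. Suppose that no candidate solution exceeds a fraction $c$ of the optimum. Then optimal elements keep earning attribution until $\alpha\approx1/c$, while the total attribution kept in a typical round is only about $c/r$. Renormalizing therefore multiplies the sampling weights of optimal elements by about $r/c^2$. These weights start at $k/n$ and cannot exceed about $c$, so
$$\frac kn\Big(\frac r{c^2}\Big)^r\lesssim c .$$
Section 3 makes this argument rigorous and shows that it is tight.

**Contributions.**

1. **An algorithm for every number of rounds.** Under any matroid constraint, $r$ rounds give ratio $\frac1{30}\min\{1,\sqrt r\,n^{-1/(2r+2)}\}$. A second bound depends on the density of the matroid (Theorem 5).
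2. **Matching hardness.** A sharpened form of the Balkanski–Singer construction shows that both the exponent and the factor $\sqrt r$ are optimal (Theorem 6 and Section 4).
3. **General constraints.** For fixed $r$, the same exponent is attained fractionally over any down-closed convex set (Theorem 7).

**Paper organization.** Section 2 reviews earlier work. Section 3 gives the algorithm and the seven theorems. Section 4 assembles the trade-off, and Section 5 lists limitations. Appendix A contains two deferred proofs.

## 2 Background and Related Work

### 2.1 The Adaptive Model

A monotone submodular function $f:2^{[n]}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is given by a value oracle. The constraint is known. An $r$-round algorithm submits $r$ batches of queries, each chosen from the answers to earlier batches, and then outputs a feasible set. It has ratio $c$ if its expected value is at least $c$ times the optimum on every instance. Only queries to $f$ are counted.

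### 2.2 Known Bounds and the Remaining Gap

For a cardinality constraint, Balkanski and Singer [BS18] bound the $r$-round ratio by $O(r\log^2n\cdot n^{-1/(2r+2)})$. At $r=1$, the sample-based algorithm of Balkanski, Rubinstein and Singer [BRS17] matches this up to logarithms.

At the other end, $O(\log n)$ rounds give a constant ratio [BS18]. The ratio $1-1/e-\varepsilon$ takes $O(\varepsilon^{-2}\log n)$ rounds for cardinality constraints [BRS19a, EN19], and $O_\varepsilon(\log^2n)$ rounds for matroids [BRS19b, CQ19, ENV19]. Li, Liu and Vondrák [LLV20] study the cost of letting $\varepsilon\to0$. Ene and Nguyen [EN27] treat the unconstrained non-monotone problem.

These results leave the intermediate range undetermined. For example, they do not decide whether two rounds achieve $n^{-1/6}$.

### 2.3 Positioning Relative to Earlier Techniques

Several ingredients are borrowed.

- Integrating gradients along a path follows GRALIS [Fan26], which builds on Aumann–Shapley values [AS74] and Integrated Gradients [STY17].
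- Using a gradient at a future point as a safe estimate of gain is due to Ene, Nguyen and Vladu [ENV19]. Querying all prefixes of a random sequence appears in [BRS19b].
- The factor-two acceptance rule is adapted from streaming algorithms [CK15].
- The normalization step is the Eisenberg–Gale program [EG59].
- The hard instance uses the hidden layers of [BS18], written in a product form as in [LLV20].

The new step is Theorem 4. It shows that attributions accumulated along the path amplify the geometric mean weight of the optimal elements at the best possible rate.

## 3 The Joint-Path Framework

### 3.1 Definitions and Notation

Fix a matroid on $[n]$ with polytope $P$. Loops can be deleted, so assume there are none. The **density** of the matroid is $p=\max\{q:q\mathbf 1\in P\}$. For a cardinality constraint, $p=k/n$.

Let $O$ be an optimal set, $V=f(O)>0$, and $M=\max_if(\{i\})$. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$.

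For $x\in\mathbb R^n_{\ge0}$, let the random coalition $R(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. Set
$$H(x)=\mathbb E f(R(x)),\qquad\text{so that}\qquad \partial_iH(x)=\mathbb E f(i\mid R(x)).$$
Each $\partial_iH$ is nonnegative and nonincreasing in every coordinate. Hence $H$ is subadditive, and concave along nonnegative directions.

On $[0,1]^n$, $H$ is at most the multilinear extension $F$ of $f$. Randomized pipage rounding [CCPV11] turns $x\in P$, without querying $f$, into an independent set of expected value at least $F(x)\ge H(x)$.

Order $O$ arbitrarily, and let $O_{<o}$ be the set of elements preceding $o$. The analysis uses the weights
$$w_o(x)=\mathbb E f\big(o\mid R(x)\cup O_{<o}\big),\qquad o\in O .$$

**Lemma 1.**

(a) $0\le w_o(x)\le\partial_oH(x)\le M$, and $w_o$ is nonincreasing in $x$.

(b) $\sum_ow_o(x)\ge V-H(x)$. If $x\le x'$, then $\sum_o\big(w_o(x)-w_o(x')\big)\le H(x')-H(x)$.

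(c) $H(y)\ge\frac12\sum_oy_ow_o(0)$ for $y\in[0,1]^n$.

*Proof.* Part (a) follows from monotonicity and submodularity. Telescoping gives $\sum_ow_o(x)=\mathbb Ef(R(x)\cup O)-H(x)$. The expectation is at least $V$ and is nondecreasing in $x$, which proves (b). For (c), use $f(S)\ge f(S\cap O)\ge\sum_{o\in S\cap O}w_o(0)$ and $1-e^{-s}\ge s/2$ on $[0,1]$. ∎

We also use the vector rank of the matroid,
$$\rho(x)=\max\{\|u\|_1:u\in P,\ u\le x\}=\min_{S\subseteq[n]}\Big(\operatorname{rank}(S)+\sum_{i\notin S}x_i\Big).$$
By Edmonds [Edm70], these two expressions agree, and every maximal $u\in P$ below $x$ has $\|u\|_1=\rho(x)$.

**Lemma 2.** There are functions $c_i(x)\ge0$, nonincreasing in $x$, such that for all $s\ge0$,
$$\rho(x+se_i)-\rho(x)=\min\{s,c_i(x)\},\qquad c_i(x+se_i)=(c_i(x)-s)^+ .$$
Say that $x$ *spans* $i$ if $c_i(x)=0$. Then $x$ spans at most $\rho(x)$ elements of $O$.

The proof is standard and is given in Appendix A.

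**Definition (attribution curves and selections).** Given a base point $z\ge0$ and a direction $y\ge0$, the *joint path* is $\alpha\mapsto z+\alpha y$ for $\alpha\ge0$. The *attribution curve* of $i$ is
$$g_i(\alpha)=\partial_iH(z+\alpha y).$$
A *selection* assigns to each $i$ a finite union $J_i$ of bounded intervals. Its *selected path* is $z+a(\alpha)$, where $a_i(\alpha)=y_i\,|J_i\cap[0,\alpha]|$. Write $a=a(\infty)$ and $g_i^*(\alpha)=\partial_iH(z+a(\alpha))$.

### 3.2 Theorem 1: The Conservation Error Has a Sign

**Theorem 1.**

(a) Every selection satisfies $g_i^*\ge g_i$, and
$$H(z+a)-H(z)=\sum_iy_i\int_{J_i}g_i^*\ \ge\ \sum_iy_i\int_{J_i}g_i .$$

(b) Let $x(\cdot)$ and $\tilde x(\cdot)$ be piecewise linear paths starting at $0$, with $0\le\tilde x'\le x'$. If $\tilde x$ ends at $u$, then
$$H(u)\ge\int\langle\nabla H(x(\alpha)),\tilde x'(\alpha)\rangle\,d\alpha .$$

*Proof.* Apply the chain rule along the selected path in (a), and along $\tilde x$ in (b). Then use that $\nabla H$ is nonincreasing, together with $a(\alpha)\le\alpha y$ in (a) and $\tilde x\le x$ in (b). ∎

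Thus curves measured before a selection is chosen give a lower bound on the value of every selection.

### 3.3 Theorem 2: Finite-Sample Attribution Curves

**Theorem 2.** Let $x(\alpha)$, $\alpha\ge0$, be a continuous nondecreasing path in $\mathbb R^n_{\ge0}$, and let $\varepsilon,\eta\in(0,\frac12]$. One round of $O\big(n^2\varepsilon^{-2}\log\frac n{\varepsilon\eta}\big)$ queries yields nonnegative, nonincreasing step functions $\hat g_i$ with finitely many steps. With probability at least $1-\eta$,
$$\partial_iH(x(\alpha))-\varepsilon M\ \le\ \hat g_i(\alpha)\ \le\ \partial_iH(x(\alpha))\qquad\text{for all }i\text{ and }\alpha .$$
If $x_i(\alpha)\to\infty$, then $\hat g_i$ has bounded support.

*Proof idea.* Couple the coalitions $R(x(\alpha))$ into one increasing chain. The chain has at most $n+1$ distinct sets, so a single sample covers the whole path. Monotonicity then turns pointwise concentration into uniform concentration. The full proof is in Appendix A.

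Consider the estimated curves along a joint path. A **piece** of element $i$, where $y_i>0$, is a maximal interval $I$ on which $\hat g_i$ equals a positive constant. This constant is the **label** of the piece, and $y_i|I|$ is its **amount**.

Accepted pieces are stored in a **ledger**. There each receives a **value** that is at least its label. Let $L(s)\in\mathbb R^n_{\ge0}$ list, for each element, the total amount in the ledger with value at least $s$.

> **Algorithm 1.**
>
> Let $y^*$ maximize $\sum_i\ln y_i$ over $P$. Set $y_1=(p\mathbf 1+y^*)/2$ and $z_0=a_0=0$, and start with an empty ledger. Every use of Theorem 2 has $\varepsilon=1/(2rn)$ and $\eta=1/(30r)$.
>
> For $t=1,\dots,r$:
>
> 1. **Query.** Set $z_t=z_{t-1}+a_{t-1}+y_t/r$. Estimate the curves $\hat g_i$ along $z_t+\alpha y_t$. If $t\ge2$, estimate in the same batch the curves $\hat g_i^*$ along the selected path of round $t-1$.
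> 2. **Revalue.** If $t\ge2$, split the pieces accepted in round $t-1$ at the jumps of $\hat g_i^*$. Enter each part in the ledger with value $\max\{\text{label},\hat g_i^*\}$.
> 3. **Accept.** Set $a_t=0$ and scan the new pieces in decreasing order of label. Of a piece of $i$ with label $\ell$ and amount $m$, accept an initial part of amount $\min\{m,\ c_i(L(\ell/2)+a_t)\}$. Add this amount to $a_{t,i}$.
> 4. **Reweight.** Let $b_{t,i}$ be the sum of label times accepted amount over the pieces of $i$. Let $y_{t+1}$ maximize $\sum_{i:b_{t,i}>0}b_{t,i}\ln y_i$ over $P$.
>
> Enter the pieces accepted in round $r$ with value equal to label. Build $u\in P$ by scanning the ledger in decreasing order of value, taking as much of each entry as $P$ allows.
>
> Let $\bar y=\frac1r\sum_{t\le r}y_t$. Output, uniformly at random, a rounding of $u$, of $\bar y$ or of $y_{r+1}$, or the best singleton.

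The algorithm uses $r$ rounds and $O(r^3n^4\log(2rn))$ queries. All estimates are accurate with probability at least $14/15$. The analysis below is deterministic on this event. Put
$$\xi=\frac M{2rn},\qquad B_t=\sum_ib_{t,i},\qquad \delta_t=H(z_t)-H(z_t-y_t/r),$$
$$A=H(u)+H(\bar y)+H(y_{r+1})+M .$$
Given the estimates, the output has expected value at least $A/4$.

Let $Y_t=\frac1r\sum_{s\le t}y_s$. Since $z_t-y_t/r\ge Y_{t-1}$, we have $\delta_t\le H(Y_t)-H(Y_{t-1})$. Therefore
$$\sum_t\delta_t\le H(\bar y).\tag{1}$$

### 3.4 Theorem 3: The Ledger

The accepted pieces need not be jointly feasible. The next theorem shows that the feasible point $u$ nevertheless pays both for what is accepted and for what is refused.

**Theorem 3.**

(a) $\sum_tB_t\le2H(u)$.

(b) $H(z_r)\le H(\bar y)+2H(u)+M/2$.

(c) There are thresholds $\theta_o\ge0$ with $\sum_{o\in O}\theta_o\le2H(u)$ such that, in every round, each piece of $o$ with label above $\theta_o$ is accepted in full.

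*Proof.* Let $L^t$ be the ledger formed by the pieces of rounds $1,\dots,t$. Step 3 of round $t$ uses $L^{t-1}$. Put
$$\Gamma=\int_0^\infty\rho(L^r(s))\,ds .$$

*Step 1: $\Gamma\le H(u)$.* Once the scan that builds $u$ has passed all entries of value at least $s$, it holds a maximal vector of $P$ below $L^r(s)$. This vector has mass $\rho(L^r(s))$. Hence the sum of value times amount taken equals $\Gamma$.

Now concatenate the moves by $y_t/r$ and the selected paths, in the order they occur, into one path from $0$. Along this path, the value of each ledger entry is at most the corresponding partial derivative $g_i^*$. Apply Theorem 1(b) to the path that keeps only the fractions taken into $u$. This gives $\Gamma\le H(u)$.

*Step 2: the sum of value times amount over the whole ledger is at most $2\Gamma$.* Fix $t$ and $s>0$. List the entries from round $t$ with value in $[s,2s]$, in order of acceptance. Each has a label $\ell\le2s$.

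When such an entry was accepted, it raised $\rho$ by its full amount on top of $L^{t-1}(\ell/2)$ plus everything accepted before it in that round. This vector dominates $L^{t-1}(s)$ plus the earlier entries in the list. By Lemma 2, the entry also raises $\rho$ by its full amount on top of the smaller vector. Therefore
$$\rho(L^t(s))-\rho(L^{t-1}(s))\ \ge\ \text{the amount from round }t\text{ with value in }[s,2s].$$
Integrate over $s$ and sum over $t$. An entry of value $\nu$ is counted for $s\in[\nu/2,\nu]$, which proves the claim. Labels are at most values, so (a) follows.

*Step 3: proof of (b).* The same domination argument gives $\|a_t\|_1=\rho(a_t)\le n$. For $t<r$, every entry from round $t$ has value at least $g_i^*-\xi$ on its interval. Theorem 1(a) and Step 2 now give
$$\sum_{t<r}\big(H(z_t+a_t)-H(z_t)\big)\le2\Gamma+rn\xi .$$
The left side plus $\sum_t\delta_t$ equals $H(z_r)$. Apply (1) and Step 1.

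*Step 4: proof of (c).* Let $\mu_o=\sup\{s>0:L^r(s)\text{ spans }o\}$, with $\sup\emptyset=0$. By Lemma 2,
$$\sum_o\mu_o=\int_0^\infty|\{o:\mu_o>s\}|\,ds\le\Gamma .$$
Suppose a piece of $o$ with label $\ell$ is not fully accepted in round $t$. Just after it is processed, $L^{t-1}(\ell/2)+a_t$ spans $o$. Everything in $a_t$ at that moment has label at least $\ell$, so this vector is at most $L^r(\ell/2)$. Thus $\ell\le2\mu_o$. Take $\theta_o=2\mu_o$. ∎

### 3.5 Theorem 4: Amplification by Attribution

**Theorem 4.** Suppose that, in every round, each piece of $o\in O$ with label above $\theta_o\ge0$ is accepted in full. Define
$$\bar w_o=\big(w_o(z_r)-\theta_o-\xi\big)^+,\qquad W=\sum_o\bar w_o,$$
and assume $W>0$. Let $G_t=\prod_{o:\bar w_o>0}y_{t,o}^{\,\bar w_o/W}$. Then, for $1\le t\le r$, we have $\delta_t,B_t>0$ and
$$G_{t+1}\ \ge\ \frac{W^2}{4e\,r\,\delta_tB_t}\;G_t .$$

*Proof.* Consider only elements $o$ with $\bar w_o>0$, and let $\pi$ be the distribution $\pi(o)=\bar w_o/W$. We show along the way that $y_{t,o}>0$ for all $t$. This holds for $t=1$.

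Fix $t$, and define the survival time
$$\tau_o=\inf\{\alpha\ge0:\ w_o(z_t)-w_o(z_t+\alpha y_t)\ge\bar w_o/2\}.$$
It is positive by continuity. It is finite because $y_{t,o}>0$ forces $w_o(z_t+\alpha y_t)\to0$, while $w_o(z_t)\ge\bar w_o$.

*Step 1: survival earns attribution.* For $\alpha<\tau_o$, Lemma 1(a) and $z_t\le z_r$ give
$$\hat g_o(\alpha)\ \ge\ w_o(z_t+\alpha y_t)-\xi\ >\ w_o(z_r)-\bar w_o/2-\xi\ =\ \theta_o+\bar w_o/2 .$$
All of $[0,\tau_o)$ is therefore accepted, and
$$b_{t,o}\ge y_{t,o}\,\tau_o\,\bar w_o/2>0.\tag{2}$$
In particular, $B_t>0$ and $y_{t+1,o}>0$.

*Step 2: few optimal elements die early.* The function $\alpha\mapsto H(z_t+\alpha y_t)$ is concave on $[-1/r,\infty)$. Its slope for $\alpha\ge0$ is thus at most $r\delta_t$. By Lemma 1(b),
$$\frac W2\,\pi(\tau_o\le\alpha)\ \le\ H(z_t+\alpha y_t)-H(z_t)\ \le\ \alpha r\delta_t\qquad\text{for all }\alpha\ge0 .$$
Hence $\delta_t>0$, and under $\pi$ the time $\tau_o$ stochastically dominates the uniform distribution on $[0,W/(2r\delta_t)]$. Since $\int_0^1\ln\alpha\,d\alpha=-1$,
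$$\mathbb E_\pi\ln\tau_o\ \ge\ \ln\frac W{2e\,r\delta_t}.\tag{3}$$

*Step 3: attribution becomes sampling weight.* The optimality condition for $y_{t+1}$, tested against $\mathbf 1_O\in P$, gives $\sum_ob_{t,o}/y_{t+1,o}\le B_t$. By (2),
$$\mathbb E_\pi\Big[\tau_o\,\frac{y_{t,o}}{y_{t+1,o}}\Big]\le\frac{2B_t}W .$$
Jensen's inequality yields
$$\mathbb E_\pi\ln\tau_o+\ln G_t-\ln G_{t+1}\le\ln(2B_t/W).$$
Combining this with (3) proves the theorem. ∎

**Remark (why the whole path is used).** A single gradient taken near $\alpha=W/(r\delta_t)$ could give weight zero to a constant fraction of $O$ in every round. Integration gives each element a weight proportional to its own survival time. By (3), the early deaths then cost only a factor $e$ per round. This is what keeps the final constant independent of $r$.

### 3.6 Theorem 5: The Approximation Guarantee

**Theorem 5.** For every $r\ge1$ and every loopless matroid of density $p$ on $n$ elements, Algorithm 1 has ratio at least $\frac1{30}\min\{1,\gamma\}$, where
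$$\gamma=\sqrt r\,\max\big\{p^{1/(2r+1)},\ n^{-1/(2r+2)}\big\}.$$

*Proof.* It suffices to show $A\ge\frac V7\min\{1,\gamma\}$, because $\frac{14}{15}\cdot\frac14\cdot\frac17=\frac1{30}$. We may therefore assume $A<V/7$.

Use the thresholds of Theorem 3. By Lemma 1(b),
$$W\ \ge\ V-H(z_r)-\sum_o\theta_o-n\xi\ \ge\ V-H(\bar y)-4H(u)-M\ \ge\ V-4A\ \ge\ \tfrac37V .$$
By (1), Theorem 3(a) and the AM–GM inequality,
$$\prod_{t=1}^r\delta_tB_t\le\Big(\frac{2H(\bar y)H(u)}{r^2}\Big)^r\le\Big(\frac{A^2}{2r^2}\Big)^r .$$
Theorem 4 then gives
$$G_{r+1}\ge G_1\Big(\frac{rW^2}{2eA^2}\Big)^r .$$
Lemma 1(c) and weighted AM–GM give $A\ge H(y_{r+1})\ge WG_{r+1}/2$. Together,
$$\Big(\frac AW\Big)^{2r+1}\ \ge\ \frac{G_1}2\Big(\frac r{2e}\Big)^r.\tag{4}$$

There are two lower bounds on $G_1$. First, $G_1\ge p/2$. Second, optimality of $y^*$ gives $\sum_{o\in O}1/y_o^*\le n$. Since $\bar w_o\le M\le A$, and a geometric mean is at least the harmonic mean,
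$$G_1\ \ge\ \frac1{2\,\mathbb E_\pi[1/y_o^*]}\ \ge\ \frac W{2nA}.$$
Substituting each bound into (4) gives
$$\Big(\frac AW\Big)^{2r+1}\ge\frac p4\Big(\frac r{2e}\Big)^r\ge p\Big(\frac{\sqrt r}3\Big)^{2r+1},\qquad
\Big(\frac AW\Big)^{2r+2}\ge\frac1{4n}\Big(\frac r{2e}\Big)^r\ge\frac1n\Big(\frac{\sqrt r}3\Big)^{2r+2}.$$
The final inequalities use $\frac34\big(\frac9{2e}\big)^r\ge\sqrt r$ and $\frac94\big(\frac9{2e}\big)^r\ge r$. Hence $A\ge\gamma W/3\ge\gamma V/7$. ∎

### 3.7 Theorem 6: Matching Hardness

**Theorem 6.** Consider any randomized $r$-round algorithm that makes at most $Q$ queries and selects at most $k$ of $n$ elements. Let $m_0=\lceil\log_2(2Qn)\rceil$. Its ratio is at most
$$\max\Big\{49\sqrt r\,(k/n)^{1/(2r+1)},\ \frac{20\,r\,m_0}k\Big\}.$$
More generally, let $\lambda,m,D$ be positive integers with $(r+1)m\lambda\le k$ and $\lambda kD^r\le n$. Then its ratio is at most
$$\frac4\lambda+2Q\Big(\frac{e\lambda k}{mD}\Big)^m.\tag{5}$$

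*Proof.* *The instance.* Draw a uniformly random chain $[n]=U_0\supseteq U_1\supseteq\dots\supseteq U_{r+1}$, with $|U_j|=\lambda kD^{r-j}$ for $1\le j\le r$ and $|U_{r+1}|=k$. Put $X_j=U_{j-1}\setminus U_j$, and define
$$h(S)=\sum_{j=1}^{r+1}\min\{|S\cap X_j|,m\}+|S\cap U_{r+1}|,$$
$$f(S)=1-\Big(1-\frac{|S|}{\lambda k}\Big)^+\Big(1-\frac{h(S)}{2k}\Big).$$
Since $h\le2k$, both factors are nonnegative, nonincreasing and supermodular. A product $\phi\psi$ of two such functions has the same properties. Indeed, its decrement on adding $i$ is
$$\big(\phi(S)-\phi(S\cup i)\big)\psi(S)+\phi(S\cup i)\big(\psi(S)-\psi(S\cup i)\big),$$
which is nonnegative and nonincreasing in $S$.

So $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le1$. Also $f(U_{r+1})\ge1/2$. For $|S|\le k$,
$$f(S)\le\frac3{2\lambda}+\frac{|S\cap U_{r+1}|}{2k}.\tag{6}$$

*One layer per round.* Define $f_j$ like $f$, with $h(S)$ replaced by
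$$\sum_{i\le j}\min\{|S\cap X_i|,m\}+|S\cap U_j| .$$
Then $f_j$ depends only on $U_1,\dots,U_j$. It agrees with $f$ on $S$ whenever $|S|\ge\lambda k$ or $|S\cap U_j|\le m$.

Fix the algorithm's random bits. Simulate it with $f_j$ answering round $j$, enforcing its limits on queries and output size. The queries of round $j$ then depend only on $U_1,\dots,U_{j-1}$. Given these sets, $U_j$ is a uniformly random subset of $U_{j-1}$ of density at most $1/D$. Each query with $|S|<\lambda k$ therefore satisfies
$$\Pr\big[|S\cap U_j|\ge m\big]\le\binom{\lambda k}mD^{-m}\le\Big(\frac{e\lambda k}{mD}\Big)^m .$$
By a union bound, the simulated and real runs differ with probability at most $Q$ times this quantity.

The simulated output $S$ depends only on $U_1,\dots,U_r$, so $\mathbb E|S\cap U_{r+1}|\le k/\lambda$. By (6), its expected value is at most $2/\lambda$. The optimum is always at least $1/2$, so some chain witnesses (5).

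*Parameters.* Let
$$\Lambda=\min\Big\{\frac{(n/k)^{1/(2r+1)}}{\sqrt{12(r+1)}},\ \frac k{(r+1)m_0}\Big\}.$$
Since $r+1\le2r$, it suffices to bound the ratio by $10/\Lambda$. This is trivial if $\Lambda<1$. Otherwise take
$$\lambda=\lfloor\Lambda\rfloor,\qquad m=\Big\lfloor\frac k{(r+1)\lambda}\Big\rfloor\ge m_0,\qquad D=12(r+1)\lambda^2 .$$
Both conditions for (5) hold, and $e\lambda k/(mD)\le e/6<1/2$. So (5) is at most $4/\lambda+1/n\le5/\lambda\le10/\Lambda$. ∎

### 3.8 Theorem 7: Extension to Convex Constraints

**Theorem 7.** Let $P\subseteq[0,1]^n$ be compact, convex and down-closed, and suppose it contains every $e_i$. Define $p$ and $\gamma$ as above, and let $V=\max\{f(S):\mathbf 1_S\in P\}$. An $r$-round algorithm with polynomially many queries finds $x\in P$ with
$$\mathbb EF(x)\ge\frac V{30}\min\{1/r,\ \gamma\}.$$

*Proof.* Modify Algorithm 1 by dropping the ledger and the rounding. Let $\Psi_i(s)$ be the sum of label times amount over the first $s$ units of the pieces of $i$, held constant once the pieces run out. Each $\Psi_i$ is concave and piecewise linear.

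In round $t$, accept amounts $a_t$ that maximize $\Psi(a)=\sum_i\Psi_i(a_i)$ over $P/r$. By down-closure, $a_t$ can be chosen within the available amounts. Then $B_t=\Psi(a_t)$.

Set $u=\sum_ta_t\in P$. Theorem 1 gives $\sum_tB_t\le H(u)$, and subadditivity gives $H(z_r)\le H(\bar y)+H(u)$.

Let $\theta_{t,o}$ be the right derivative of $\Psi_o$ at $a_{t,o}$. Pieces of $o$ with a larger label are accepted in full. For small $\epsilon>0$, optimality and concavity give
$$B_t\ \ge\ \Psi\big((1-\epsilon)(a_t+\epsilon\mathbf 1_O/r)\big)\ \ge\ (1-\epsilon)\Big(B_t+\frac\epsilon r\sum_o\theta_{t,o}\Big).$$
Letting $\epsilon\to0$ yields $\sum_o\theta_{t,o}\le rB_t$.

Theorem 4 therefore applies with $\theta_o=\max_t\theta_{t,o}$, and
$$W\ge V-H(\bar y)-(r+1)H(u)-M\ge V-2rA .$$
Either $A\ge V/(7r)$, or $W\ge3V/7$. In the second case, the rest of the proof of Theorem 5 applies unchanged. ∎

## 4 Summary and Comparison

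Fix a query budget $Q=n^a$ with $a\ge5$, and let $n$ be large. The guarantee of Theorem 5 saturates once $r^{r+1}\ge n$. Algorithm 1 thus never needs more than $O(\log n)$ rounds, and it fits within the budget.

Let $\operatorname{apx}(r,n,k)$ be the optimal $r$-round ratio for selecting $k$ of $n$ elements.

**Corollary 1 (the trade-off).** For all $r\ge1$ and $n^{1/3}\le k\le n$,
$$\frac1{30}\ \le\ \frac{\operatorname{apx}(r,n,k)}{\min\{1,\sqrt r\,(k/n)^{1/(2r+1)}\}}\ \le\ 49 .$$
For fixed $r$ and $\zeta>0$, the same bounds hold for all $k\ge n^{1/(2r+2)+\zeta}$. For $k\le n^{1/(2r+2)-\zeta}$, the optimal ratio is $\Theta(1/k)$.

*Proof.* Consider the first two ranges. Whenever $\sqrt r\,(k/n)^{1/(2r+1)}<1$ we have $r=O(\log n)$, and the first term of Theorem 6 dominates the second. Theorem 5 supplies the lower bound.

In the last range, the best singleton has ratio at least $1/k$. For hardness, apply (5) with
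$$m=\max\Big\{6,\Big\lceil\frac{a+1}{2\zeta}\Big\rceil\Big\},\qquad\lambda=\Big\lfloor\frac k{(r+1)m}\Big\rfloor,\qquad D=\big\lfloor(n/k^2)^{1/r}\big\rfloor .$$
If $\lambda=0$, then $k=O(1)$ and there is nothing to prove. Otherwise $e\lambda k/(mD)\le n^{-2\zeta}$, so (5) is $O(1/k)$. ∎

**Corollary 2 (worst case in $n$).** The optimal $r$-round ratio over all cardinality constraints on $n$ elements lies between
$$\tfrac1{30}\min\big\{1,\sqrt r\,n^{-1/(2r+2)}\big\}\qquad\text{and}\qquad62\sqrt r\,(m_0/n)^{1/(2r+2)},$$
where $m_0=O(\log n)$. The same holds over all matroids.

*Proof.* The lower bound is Theorem 5. If the upper bound is below $1$, then $k=\lceil\sqrt r\,m_0(n/m_0)^{1/(2r+2)}\rceil$ is at most $n$. Insert this $k$ into Theorem 6, and use $(2\sqrt r)^{1/(2r+1)}\le2^{1/3}$. ∎

**Corollary 3 (sharp threshold).** Fix $c\in(0,1/30]$ and $\beta\ge0$. In either setting of Corollary 2, the least number of rounds that achieves ratio $c(\ln n)^{-\beta}$ is
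$$\frac{1+o(1)}{1+2\beta}\cdot\frac{\ln n}{\ln\ln n}.$$

*Proof.* By Corollary 2, the necessary condition and the sufficient condition both have the form
$$(r+1)\big(\ln r+2\beta\ln\ln n+O(1)\big)\ge\ln n-O(\ln\ln n).$$
Solving for $r$ gives the claim. ∎

| Question | Earlier work | This paper |
|---|---|---|
| Worst-case ratio, $r=1$ | $\tilde\Theta(n^{-1/4})$ for cardinality | Same exponent for all matroids |
| Worst-case ratio, fixed $r\ge2$ | Hardness $\tilde O(n^{-1/(2r+2)})$ | Attained, for all matroids |
| Factor depending on $r$ | $O(r)$ in the hardness bound | $\Theta(\sqrt r)$ |
| Rounds for a small constant ratio | $\Omega(\log n/\log\log n)$; $O(\log n)$ for cardinality | $(1+o(1))\ln n/\ln\ln n$, for all matroids |

## 5 Conclusions

For a submodular function, joint-path attributions are lower bounds on attainable value. Used as sampling weights, they amplify the optimal elements by a factor of order $r/c^2$ per round until ratio $c$ is reached. A layered instance shows that no algorithm does better. The Balkanski–Singer exponent is therefore correct for every number of rounds, and matroids have the same worst-case exponent as cardinality constraints.

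**Limitations and future work.**

*Crossover.* Near $k=n^{1/(2r+2)}$ the bounds differ by logarithmic factors. This leaves the factor $(\log n)^{1/(2r+2)}$ in Corollary 2, which is bounded once $r\ge\ln\ln n$.

*Constants and cost.* The constants and the polynomial number of queries are not optimized. The results do not address how quickly the ratio approaches $1-1/e$.

*Scope.* Only monotone functions are treated. Theorem 7 returns a fractional point, and its worst-case guarantee equals that of Theorem 5 only while $r^{3r+3}\le n$.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2

Fix $i$. In the minimum formula for $\rho(x)$, let $\rho_1(x)$ be the minimum over sets containing $i$, and $\rho_0(x)$ the minimum over the remaining sets. Then
$$\rho(x+se_i)=\min\{\rho_1(x),\rho_0(x)+s\}.$$
Both identities follow with $c_i=(\rho_1-\rho_0)^+$.

For monotonicity, let $x\le x'$. Let $S\ni i$ attain $\rho_1(x)$, and let $T\not\ni i$ attain $\rho_0(x')$. Use $S\cup T$ as a candidate for $\rho_1(x')$, and $S\cap T$ as a candidate for $\rho_0(x)$. Submodularity of the rank gives
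$$\rho_1(x')+\rho_0(x)\ \le\ \rho_1(x)+\rho_0(x')-\sum_{j\in S\setminus T}(x'_j-x_j).$$
Hence $c_i(x')\le c_i(x)$.

Finally, suppose $x$ spans every element of $O'\subseteq O$. Adding these elements one at a time gives $\rho(x)=\rho(x+\mathbf 1_{O'})\ge|O'|$. ∎

### A.2 Proof of Theorem 2

Draw independent standard exponential variables $E_1,\dots,E_n$, and set $R_\alpha=\{j:E_j\le x_j(\alpha)\}$. Then $R_\alpha$ has the law of $R(x(\alpha))$, and it takes at most $n+1$ values as $\alpha$ varies.

Query these sets and their one-element extensions, at most $(n+1)^2$ sets in all. This reveals every function $\alpha\mapsto f(i\mid R_\alpha)$. Each is a nonincreasing step function with values in $[0,M]$, and it eventually vanishes if $x_i(\alpha)\to\infty$. Query the singletons in the same batch to learn $M$.

Let $\bar g_i$ be the average of $N$ independent copies of this function. Its mean $g_i(\alpha)=\partial_iH(x(\alpha))$ is continuous and nonincreasing.

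For each $i$, choose $O(1/\varepsilon)$ points of $[0,\infty]$, including both ends, such that $g_i$ changes by at most $\varepsilon M/4$ between neighbours. Values at $\infty$ are limits. Take $N=O\big(\varepsilon^{-2}\log\frac n{\varepsilon\eta}\big)$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\bar g_i-g_i|\le\varepsilon M/4$ at all of these points, for all $i$.

Both functions are monotone, so $|\bar g_i-g_i|\le\varepsilon M/2$ everywhere. Set $\hat g_i=(\bar g_i-\varepsilon M/2)^+$. ∎
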